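# Exact and Adaptive Minimax Estimation for High Dimensional Spatial Covariance Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariances between spatial measurements usually decay with distance, and tapering is the standard way to exploit this. Existing theory gives the minimax Frobenius risk only up to constant factors. We determine it with its exact constant, as a sum of bounded normal mean risks, one for each pair of sites. The formula holds on lattices of any dimension and for every monotone bound on the entries, whenever consistent estimation is possible. No relation between the sample size and the number of sites is required. As both grow, a single estimator attains the constant without knowing the decay or the eigenvalue bounds. For the block bandable class of Li, Ding and Dy (2017), we correct the published rate and compute the constant. We also show that on large grids every tapering estimator misses this constant, however its weights are chosen from the data.

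**Keywords:** covariance estimation, spatial data, exact minimax constant, adaptation

## 1. Introduction

A large covariance matrix can be estimated from a small sample only if it has some structure. For ordered variables, a natural assumption is that the entries decay away from the diagonal. Bickel and Levina (2008) analyzed banding under this assumption. Cai et al. (2010) found the minimax rates and showed that tapering attains them, and Cai and Yuan (2012) attained them adaptively by block thresholding.

For data on a spatial grid, the decay takes place in several directions at once. Li et al. (2017) modeled this by block bandable matrices, with decay exponents $\alpha,\beta>1$ on a grid of $p=p_1p_2$ sites. They proposed a double tapering estimator. Their main result states that, with $n$ Gaussian observations and loss $p^{-1}\|\hat\Sigma-\Sigma\|_F^2$, the minimax risk has order

$$n^{-\frac{(2\alpha-1)(2\beta-1)}{4\alpha\beta-1}}\,p_1^{\frac{2\beta-1}{4\alpha\beta-1}}\,p_2^{\frac{2\alpha-1}{4\alpha\beta-1}}\wedge\frac pn. \tag{1}$$

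Later work obtained Frobenius bounds that stay small on arbitrarily large grids. Zhang et al. (2023) treated separable covariances. The closest work to ours is Sun et al. (2026). They drop separability, allow lattices of any fixed dimension, and derive minimax rates in the spectral and Frobenius norms. Their localization estimator multiplies each sample covariance by a weight that depends on the lag. Al-Ghattas et al. (2024) study tapering of covariance operators in operator norm. These results concern orders of magnitude. To our knowledge, the exact Frobenius constant for decaying entries was not known even on a line.

In this paper we find the constant and attain it adaptively. Let $\rho(t)$ be the minimax risk for a normal mean in $[-t,t]$ with unit noise. Suppose that $|\sigma_{uv}|\le a_{uv}$ and that the eigenvalues are at most $\Lambda$. We show that the minimax risk is asymptotic to

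$$\frac{\Lambda^2}{n}\Big(2+\frac1p\sum_{u\ne v}\rho\big(\sqrt n\,a_{uv}/\Lambda\big)\Big),$$

with an explicit bound on the relative error (Corollary 7). For the block bandable class with radius $M$ on a large grid, and $\gamma=1/\alpha+1/\beta<2$, this becomes

$$4\gamma\,M^\gamma\Lambda^{2-\gamma}\,n^{\gamma/2-1}\int_0^\infty\rho(t)\,t^{-\gamma-1}\,dt. \tag{2}$$

In particular, (1) is not the minimax rate in general. We also compute the best constant available to tapering and localization estimators, and it is strictly larger than the one in (2).

In the Gaussian sequence model, the analogous formula is the hyperrectangle theorem of Donoho et al. (1990), which follows from a product prior. That proof does not carry over. The covariance likelihood does not factor over the entries, and on a large grid a product prior can violate the eigenvalue constraint with high probability. Our main step is to construct a prior that always satisfies the constraint and still behaves like a product prior when a single entry is resampled.

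## 2. Block Bandable Spatial Covariance Estimation

We begin with the parameter classes and then define the adaptive estimator.

### 2.1. Covariance Classes

Let $X_1,\dots,X_n$ be independent $N(0,\Sigma)$ vectors indexed by a set $\mathcal S$ of $p$ sites, and let $\tilde\Sigma=n^{-1}\sum_iX_iX_i^\top$. An *envelope* is a symmetric array $a=(a_{uv})_{u\ne v}$ with values in $[0,\infty]$. Fix $0<\varepsilon<\Lambda$ and $K\ge1$, and set

$$\begin{aligned}
\mathscr B(a)&=\{\Sigma:\ |\sigma_{uv}|\le a_{uv}\ (u\ne v),\ \ \varepsilon I\preceq\Sigma\preceq\Lambda I\},\\
\mathscr B_K(a)&=\Big\{\Sigma\succeq0:\ |\sigma_{uv}|\le a_{uv}\ (u\ne v),\ \ \max_u\sigma_{uu}\le\Lambda,\ \ \max_u\sum_v\sigma_{uv}^2\le K\Lambda^2\Big\}.
\end{aligned}$$

Then $\mathscr B(a)\subset\mathscr B_1(a)\subset\mathscr B_K(a)$. We prove the lower bound on the smallest of these classes and the upper bounds on the largest. The minimax risk over a class $\mathscr C$ is

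$$R(\mathscr C)=\inf_{\hat\Sigma}\sup_{\Sigma\in\mathscr C}\frac1p\,\mathbb E\|\hat\Sigma-\Sigma\|_F^2.$$

We call $a$ a *lattice envelope* if $\mathcal S=\prod_{i=1}^d\{1,\dots,p_i\}$ and $a_{uv}=a(u-v)$. It is *monotone* if $a(h)$ depends only on $|h_1|,\dots,|h_d|$ and is nonincreasing in each. The envelope may change with $n$.

The block bandable class $\mathscr B_{\alpha,\beta}$ has $d=2$ and

$$a(h)=M/\psi(h),\qquad \psi(h)=\max(|h_1|^\beta,|h_2|^\alpha). \tag{3}$$

It consists of the covariance matrices under this envelope whose $p_2\times p_2$ diagonal blocks have eigenvalues in $[\varepsilon,\Lambda]$. Li et al. (2017) take $\Lambda=1/\varepsilon$. We read their definition in the way their proofs use it: the decay applies to every off-diagonal entry, and the eigenvalue condition applies to the diagonal blocks. Our results are the same if the eigenvalue condition is imposed on the whole matrix.

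Throughout, $c$ and $C$ are positive constants that depend only on $\varepsilon,\Lambda,K,d$. In statements about (3) they may also depend on $\alpha,\beta,M$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{L^2}$ for the root mean square. The letter $Z$ denotes a standard normal variable or vector.

### 2.2. Lagwise Regression Estimation

A taper applies one linear function to all sample covariances at a given lag. We learn a nonlinear function for each lag from a small held-out sample.

Let $\mathcal S$ be a lattice, let $n\ge4$, and put

$$L=\max\{2,\lfloor(n\wedge p)^{1/34}\rfloor\},\qquad n'=\lceil n/L\rceil,\qquad m=n-n'.$$

Let $(s_{uv})$ and $(s'_{uv})$ be the sample covariance matrices of the first $m$ and the last $n'$ observations. For a pair $e=\{u,v\}$ of distinct sites, define

$$Y_e=\sqrt m\,s_{uv},\qquad V_e=s_{uu}s_{vv},\qquad Y'_e=\sqrt m\,s'_{uv},\qquad\theta_e=\sqrt m\,\sigma_{uv}. \tag{4}$$

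For a lag $h\ne0$, taken up to sign, let $\mathcal E_h$ be the set of pairs $\{u,u+h\}$ in $\mathcal S$. It has $N_h=\prod_i(p_i-|h_i|)$ elements. Write $Y_h,Y'_h,\theta_h$ for the corresponding vectors in $\mathbb R^{\mathcal E_h}$.

Divide $[-L,L)\times[0,L)$ into $2L^6$ squares of side $L^{-2}$. Let $F_h$ be the linear span of $Y_h$ and of the vectors $(\mathbf 1\{(Y_e,V_e)\in A\})_{e\in\mathcal E_h}$, where $A$ ranges over the squares. Let $P_h$ be the orthogonal projection onto $F_h$. The *lagwise regression estimator* $\hat\Sigma^{\rm lag}$ is defined by

$$\hat\theta_h=P_hY'_h\,\mathbf 1\{|P_hY'_h|^2>L^{15}\},\qquad \hat\sigma_e=\hat\theta_e/\sqrt m,\qquad\hat\sigma_{uu}=\tilde\sigma_{uu}. \tag{5}$$

It requires one least squares fit per lag and does not use $a,\varepsilon,\Lambda$ or $K$.

The ingredients have precedents. Regression on a held-out sample is used in aggregation (Nemirovski, 2000) and in empirical Bayes estimation (Ignatiadis et al., 2023). Xin and Zhao (2020) learn entrywise shrinkage rules for covariance matrices. The indicator in (5) is a block threshold, as in Cai and Yuan (2012).

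## 3. Statistical Error

We prove the upper bounds first and then a matching lower bound. Both involve

$$\rho(t)=\inf_g\sup_{|\theta|\le t}\mathbb E\big(g(\theta+Z)-\theta\big)^2,\qquad\rho(\infty)=1.$$

We use the following classical facts (Casella and Strawderman, 1981; Bickel, 1981; Donoho et al., 1990). The function $\rho$ is continuous and nondecreasing on $[0,\infty]$. For finite $t$ there is a symmetric prior $\mu_t$ on $[-t,t]$ with Bayes risk $\rho(t)$, and its posterior mean $g_t$ is minimax. We have $|g_t|\le t$, and $0\le g_t'\le t^2$ because $g_t'$ is the posterior variance. Also,

$$\max\Big\{t^2(1-2t^2),\ \frac{t^2}{\pi^2+t^2}\Big\}\le\rho(t)\le\rho_{\rm lin}(t):=\frac{t^2}{1+t^2}. \tag{6}$$

These bounds come from the two-point prior, the van Trees inequality and the best linear rule, respectively. For $T\ge1$ they give

$$t\le CT\sqrt{\rho(t)}\quad(t\le T),\qquad\quad 1\le(1+\pi^2T^{-2})\rho(t)\quad(t\ge T). \tag{7}$$

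Define

$$t_{uv}=\frac{\sqrt n\,a_{uv}}\Lambda,\qquad r_u=\frac1n\Big(2+\sum_{v\ne u}\rho(t_{uv})\Big),\qquad r=\frac1p\sum_ur_u,\qquad\kappa=\max_ur_u.$$

For a lattice envelope we write $t_h=\sqrt n\,a(h)/\Lambda$.

### 3.1. Upper Bound

The noise level of a sample covariance depends on the unknown variances. We therefore average $g_t$ over the extra noise needed to reach the largest possible level:

$$G_t(y,w)=\Lambda\,\mathbb E\,g_t\Big(\Lambda^{-1}\big(y+\sqrt{(\Lambda^2-w)_+}\,Z\big)\Big).$$

The bounds on $g_t$ give

$$|G_t|\le\Lambda t,\qquad|G_t(y,w)-G_t(y',w')|\le t^2\big(|y-y'|+|w-w'|^{1/2}\big). \tag{8}$$

**Lemma 1 (One entry)** *Define $Y_e,V_e,\theta_e$ by (4), for any sample size $m$. Suppose that $\sigma_{uu},\sigma_{vv}\le\Lambda$ and $|\theta_e|\le\Lambda t$, where $t\le T$ and $1\le T\le m^{1/4}$. Then*

$$\|G_t(Y_e,V_e)-\theta_e\|_{L^2}\le(1+CT^2m^{-1/4})\,\Lambda\sqrt{\rho(t)}.$$

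**Proof** Let $w_0=\sigma_{uu}\sigma_{vv}-\sigma_{uv}^2\in[0,\Lambda^2]$. Regressing coordinate $v$ on coordinate $u$ gives the representation

$$Y_e=\theta_eQ+\sqrt{w_0Q}\,Z,$$

where $mQ\sim\chi^2_m$ is independent of $Z$. Put $Y_0=\theta_e+\sqrt{w_0}Z$. Jensen's inequality and the minimaxity of $g_t$ give

$$\|G_t(Y_0,w_0)-\theta_e\|_{L^2}\le\Lambda\sqrt{\rho(t)}.$$

Since $|\sqrt Q-1|\le|Q-1|$ and $t\le m^{1/4}$,

$$\|Y_e-Y_0\|_{L^2}\le(|\theta_e|+\Lambda)\sqrt{2/m}\le Cm^{-1/4},\qquad \mathbb E|V_e-w_0|\le Cm^{-1/2}+\sigma_{uv}^2\le Cm^{-1/2}.$$

By (8), replacing $(Y_0,w_0)$ with $(Y_e,V_e)$ costs at most $Ct^2m^{-1/4}$ in $L^2$. Now apply (7). ∎

Summing over the entries gives the first part of the next theorem. The second part shows that the rules $G_t$ can be learned at negligible cost (proof in Appendix A).

**Theorem 2 (Upper Bound)** *(a) For every envelope and all $n,p$,*

$$R(\mathscr B_K(a))\le(1+Cn^{-1/8})\,\Lambda^2\Big(r+\frac{K-1}n\Big).$$

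*(b) For every lattice envelope, monotone or not, all $n\ge4$ and all $p_1,\dots,p_d$,*

$$\sup_{\mathscr B_K(a)}\frac1p\,\mathbb E\|\hat\Sigma^{\rm lag}-\Sigma\|_F^2\le\big(1+C(n\wedge p)^{-1/68}\big)\,\Lambda^2\Big(r+\frac{K-1}n\Big).$$

### 3.2. Lower Bound

Number the sites $1,\dots,p$. We identify a symmetric matrix $B$ with zero diagonal with the vector $(B_e)$ indexed by unordered pairs, so that $\|B\|_F^2=2|B|^2$.

The first lemma makes the operator norm of a random matrix small by removing few entries (proof in Appendix B). Rebrova and Vershynin (2018) and Jain et al. (2020) prove results of this kind for identically distributed entries. We need arbitrary variances and a bound free of $p$. Our proof borrows the moving barrier idea of Batson et al. (2012).

**Lemma 3 (Pruning)** *Let $W$ be a symmetric random matrix with zero diagonal and independent centered entries above the diagonal. Suppose that $\max_u\sum_v\mathbb EW_{uv}^2\le\nu$. For every $\delta>0$ there are functions $\chi_1,\dots,\chi_p$ of $W$, with values in $\{0,1\}$, such that*

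$$\mathbb P(\chi_v=0)\le32\nu/\delta^2\quad\text{for all }v,$$

*and the symmetric matrix $B$ with zero diagonal and $B_{uv}=\chi_vW_{uv}$ for $u<v$ always satisfies $\|B\|\le\delta$.*

The pruned matrix is not suitable as a prior, since changing one entry of $W$ may change many entries of $B$. We use it only to show that $W$ is close to the constraint set. We then project $W$ onto that set, which is a stable operation.

**Lemma 4 (Stable projection)** *In Lemma 3, suppose also that $|W_e|\le b_e$, where $\max_u\sum_vb_{uv}^2\le\nu$. Put $q=32\nu/\delta^2$. Let $\Pi$ be the Euclidean projection onto the closed convex set*

$$\{B:\ |B_e|\le b_e\text{ for all }e,\ \|B\|\le\delta\},$$

*and let $D(x)=x-\Pi(x)$. Let $W^e$ be $W$ with the entry $W_e$ replaced by an independent copy $W'_e$. Then*

$$\mathbb E|D(W)|^2\le q|b|^2,\qquad\sum_e\mathbb E|D(W)-D(W^e)|^2\le2\sqrt q\,|b|^2.$$

**Proof** The matrix $B$ of Lemma 3 belongs to the convex set. Hence

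$$|D(W)|^2\le|W-B|^2\le\sum_{u<v}b_{uv}^2\mathbf 1\{\chi_v=0\},$$

which gives the first bound.

A projection onto a convex set satisfies $\langle\Pi(x)-\Pi(y),D(x)-D(y)\rangle\ge0$. Equivalently, $|D(x)-D(y)|^2\le\langle x-y,D(x)-D(y)\rangle$. Therefore

$$\mathbb E|D(W)-D(W^e)|^2\le\mathbb E\big[(W_e-W_e')(D_e(W)-D_e(W^e))\big]=2\,\mathbb E[W_eD_e(W)].$$

The equality holds because the entries are centered, $W'_e$ is independent of $W$, and $W_e$ is independent of $W^e$. The sum over $e$ is at most $2\mathbb E\langle W,D(W)\rangle\le2|b|\cdot\sqrt q\,|b|$. ∎

We also need a standard bound on total variation distance.

**Lemma 5** *If $A\succeq I/2$ and $A'\succeq0$, then*

$$\mathrm{TV}\big(N(0,A)^{\otimes n},N(0,A')^{\otimes n}\big)\le4\sqrt n\,\|A-A'\|_F.$$

**Proof** We may assume $\|A-A'\|_F\le1/4$. The eigenvalues $x_j$ of $A^{-1/2}(A'-A)A^{-1/2}$ then satisfy $\sum x_j^2\le4\|A-A'\|_F^2\le1/4$. The Kullback–Leibler divergence of the second law from the first is $\frac n2\sum(x_j-\log(1+x_j))\le\frac n2\sum x_j^2$. Pinsker's inequality completes the proof. ∎

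**Theorem 6 (Lower Bound)** *For every envelope and all $n,p$,*

$$R(\mathscr B(a))\ge(1-C\kappa^{1/13})\,\Lambda^2r.$$

**Proof** Rescale so that $\Lambda=1$, and put $\delta=\kappa^{1/13}$. We may assume that $\delta$ is below a small constant, since otherwise the claim is trivial for large $C$. In particular, $\lambda:=1-4\delta\ge\max(\varepsilon,1/2)$. Since $\kappa\ge2/n$, we have $n\ge2\delta^{-13}$. Let $J=n^{-1}\sum_e\rho(t_e)$, so that $pr=2p/n+2J$.

*Step 1: the prior.* Set

$$\tau_e=t_e\wedge\delta^{-1/2},\qquad b_e=\tau_e/\sqrt n,\qquad\eta=\lambda/\sqrt{1+\delta}.$$

Take independent $\vartheta_e\sim\mu_{\tau_e}$ and let $W_e=\eta\vartheta_e/\sqrt n$. Then $|W_e|\le b_e\le a_e$. By (7),

$$\tau_e^2\le C\rho(t_e)/\delta,\qquad\rho(\tau_e)\ge(1-C\delta)\rho(t_e).$$

Thus Lemma 4 applies with $\nu=C\kappa/\delta$, and

$$q\le C\delta^{10},\qquad|b|^2\le CJ/\delta. \tag{9}$$

Independently, draw $\zeta_1,\dots,\zeta_p$ from the density $\delta^{-1}\cos^2(\pi x/(2\delta))$ on $[-\delta,\delta]$. Its Fisher information is $\pi^2/\delta^2$. The prior is the law of

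$$\Sigma(W)=(1-2\delta)I+\operatorname{diag}(\zeta)+\Pi(W).$$

We always have $\lambda I\preceq\Sigma(W)\preceq I$, and hence $\Sigma(W)\in\mathscr B(a)$. Fix an estimator $\hat\Sigma$. Expectations below are over both the prior and the data.

*Step 2: the diagonal.* Condition on all prior variables except $\zeta_u$. The Fisher information of the sample for $\zeta_u$ is $\frac n2((\Sigma^{-1})_{uu})^2\le n/(2\lambda^2)$. By the van Trees inequality (Gill and Levit, 1995), the Bayes risk is at least the reciprocal of the sum of the mean sample information and the prior information. So

$$\mathbb E(\hat\sigma_{uu}-\sigma_{uu})^2\ge\Big(\frac n{2\lambda^2}+\frac{\pi^2}{\delta^2}\Big)^{-1}\ge(1-C\delta)\frac2n. \tag{10}$$

*Step 3: an auxiliary experiment for one entry.* Fix $e=\{u,v\}$ and let $x=W_e-W'_e$. With $\mathbf e_u$ denoting a coordinate vector, define

$$\Sigma^*=\Sigma(W^e)+x(\mathbf e_u\mathbf e_v^\top+\mathbf e_v\mathbf e_u^\top)+\frac{x^2}\lambda\mathbf e_v\mathbf e_v^\top.$$

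We claim that every estimator of $W_e$ based on $n$ draws from $N(0,\Sigma^*)$ has Bayes risk at least $(1-C\delta)\rho(t_e)/n$.

Reveal $W^e$ and $\zeta$, which are independent of $W_e$. A draw from $N(0,\Sigma^*)$ can be written as the sum of

$$U=\sqrt\lambda\,\big(Z+(x/\lambda)Z_u\mathbf e_v\big)$$

and an independent $N(0,\Sigma(W^e)-\lambda I)$ vector. The law of the second summand does not involve $W_e$. Observing the copies $U_1,\dots,U_n$ instead can therefore only reduce the Bayes risk.

Their likelihood depends on $x$ only through the regression

$$U_{iv}=(x/\lambda)U_{iu}+\sqrt\lambda\,Z_{iv}.$$

Write $\sum_iU_{iu}^2=\lambda nQ$, where $nQ\sim\chi^2_n$ is independent of the prior variables. Condition on all coordinates other than $v$. Since $W'_e$ is known, sufficiency reduces the experiment to one observation with law $N(W_e,\lambda^2/(nQ))$.

When $Q\le1+\delta$, this variance is at least $\eta^2/n$, so the conditional Bayes risk is at least $\eta^2\rho(\tau_e)/n$. Also $\mathbb P(Q>1+\delta)\le2/(n\delta^2)\le\delta$. This proves the claim.

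*Step 4: return to the actual experiment.* Let $d_e=|D(W)-D(W^e)|$. Since $\Pi(W)-\Pi(W^e)=W-W^e-(D(W)-D(W^e))$,

$$\|\Sigma(W)-\Sigma^*\|_F\le\sqrt2\,d_e+8b_e^2.$$

Clipping $\hat\sigma_e$ to $[-b_e,b_e]$ does not increase its distance to $W_e$, and the clipped squared error is at most $4b_e^2$. Apply Lemma 5 conditionally on $(W,W'_e,\zeta)$. With Step 3, this gives

$$\mathbb E(\hat\sigma_e-W_e)^2\ge(1-C\delta)\frac{\rho(t_e)}n-C\sqrt n\,b_e^2\,(\mathbb Ed_e+b_e^2).$$

We have $\sqrt n\,b_e\le\delta^{-1/2}$. Cauchy–Schwarz, Lemma 4 and (9) give

$$\sum_e\sqrt n\,b_e^2\,\mathbb Ed_e\le\sqrt2\,\delta^{-1/2}q^{1/4}|b|^2\le C\delta J,\qquad\sum_e\sqrt n\,b_e^4\le\frac{|b|^2}{\delta\sqrt n}\le C\delta J.$$

Hence $\sum_e\mathbb E(\hat\sigma_e-W_e)^2\ge(1-C\delta)J$. The true entry is $\sigma_e=W_e-D_e(W)$, and $\mathbb E|D(W)|^2\le C\delta^9J$. The triangle inequality in $L^2$ now yields

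$$\sum_e\mathbb E(\hat\sigma_e-\sigma_e)^2\ge(1-C\delta)J.$$

Adding twice this bound to the $p$ bounds (10) gives $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\ge(1-C\delta)pr$. ∎

Theorems 2 and 6 together give the main result.

**Corollary 7 (Exact minimax risk)** *For every envelope and all $n,p$,*

$$\Big|\frac{R(\mathscr B(a))}{\Lambda^2r}-1\Big|\le C\kappa^{1/13}.$$

*For a monotone lattice envelope, $\kappa\le2^dr$ and $R(\mathscr B(a))\asymp r\wedge1$. Consequently, along any sequence of monotone lattice problems whose minimax risk tends to zero,*

$$R(\mathscr B(a))=(1+o(1))\,\frac{\Lambda^2}n\Big(2+\frac1p\sum_{u\ne v}\rho\big(\sqrt n\,a_{uv}/\Lambda\big)\Big).$$

*If also $p\to\infty$, the maximal risk of $\hat\Sigma^{\rm lag}$ is $(1+o(1))R(\mathscr B(a))$.*

**Proof** The first claim follows from Theorem 2(a) with $K=1$, Theorem 6, and $\kappa\ge2/n$.

For a monotone envelope, put $f(0)=2$ and $f(h)=\rho(t_h)$ for $h\neq0$. Consider the distances from a fixed point of $\{1,\dots,p_i\}$ to all points of that set. Each distance occurs at most twice, and the $(j+1)$th smallest is at most $j$. Using this in each coordinate gives, for every $u$,

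$$\Phi\le nr_u\le2^d\Phi,\qquad\text{where }\ \Phi=\sum_{h:\ 0\le h_i<p_i}f(h). \tag{11}$$

Thus $\kappa\le2^dr$. Theorem 2(a) and the zero estimator give $R\le C(r\wedge1)$.

For the reverse bound, choose a constant $\kappa_0>0$ such that Theorem 6 gives $R\ge\Lambda^2r/2$ whenever $\kappa\le\kappa_0$. If $2/n\le\kappa_0<\kappa$, continuity provides an $s$ for which the monotone envelope $a\wedge s$ has $\kappa=\kappa_0$. The corresponding subclass gives $R\ge c$. If $2/n>\kappa_0$, increase the sample size to $\lceil2/\kappa_0\rceil$ and use the zero envelope to get $R\ge c$ again.

So $R\to0$ forces $r\to0$, $\kappa\to0$ and $n\to\infty$. The remaining claims follow from the first one and Theorem 2(b). ∎

We now specialize to the block bandable class (proof in Appendix C). The condition $\gamma<2$ includes the range $\alpha,\beta>1$ of Li et al. (2017), and it allows one exponent to be below one.

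**Corollary 8 (Block bandable matrices)** *Fix $\alpha,\beta,M>0$ with $\gamma=1/\alpha+1/\beta<2$.*

*(a) For all $n,p_1,p_2$,*

$$R(\mathscr B_{\alpha,\beta})\asymp\frac1n\,\big(p_1\wedge n^{1/(2\beta)}\big)\big(p_2\wedge n^{1/(2\alpha)}\big).$$

*(b) If $n,p\to\infty$ in any manner, then $R(\mathscr B_{\alpha,\beta})$ and the maximal risk of $\hat\Sigma^{\rm lag}$ are both asymptotic to $\Lambda^2r$.*

*(c) If $n\to\infty$, $p_1/n^{1/(2\beta)}\to\infty$ and $p_2/n^{1/(2\alpha)}\to\infty$, both are asymptotic to (2).*

The order in (a) has the form familiar from Zhang et al. (2023). The new content is in (b) and (c).

To see the conflict with (1), take $\alpha=\beta=2$ and $p_1=p_2=n$. Then (1) equals $n^{-1/5}$, while the true order is $n^{-1/2}$. In this case the lower bound of Li et al. (2017) places entries of size $n^{-1/2}$ at lags of order $n^{2/5}$, where the envelope has order $n^{-4/5}$. Those matrices lie outside the class.

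## 4. Comparison with Tapering

Call an estimator a *taper* if $\hat\sigma_{uv}=\omega(u-v)\tilde\sigma_{uv}$ for an even real function $\omega$. We allow $\omega$ to depend on the data in any way. This covers banding, the double tapering of Li et al. (2017) and the localization of Sun et al. (2026), with any rule for selecting bandwidths. The best risk in this family can also be computed exactly (proof in Appendix D).

**Proposition 9** *Under the conditions of Corollary 8(c), the smallest maximal risk of a taper over $\mathscr B_{\alpha,\beta}$ is asymptotic to*

$$\frac{2\pi\gamma}{\sin(\pi\gamma/2)}\,M^\gamma\Lambda^{2-\gamma}\,n^{\gamma/2-1}.$$

*The ratio of this expression to (2) depends only on $\gamma$ and is strictly greater than one.*

The lagwise regression estimator therefore has a strictly smaller asymptotic maximal risk than every taper. The ratio is at most $1.25$, by the bound on $\rho_{\rm lin}/\rho$ of Donoho et al. (1990).

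## 5. Conclusions

For Gaussian data on a lattice with a monotone bound on the covariances, we have found the exact asymptotic Frobenius risk whenever that risk tends to zero. One estimator attains it for all such bounds as the grid grows, while tapering falls short on the block bandable class. When the risk does not vanish, we obtain only its order. The exponents in the remainders and in (5) were chosen to keep the proofs short, and we make no claim about the estimator at moderate sample sizes.

## Appendix A. Proof of Theorem 2

A sample covariance from $m$ observations has variance $(\sigma_{uu}\sigma_{vv}+\sigma_{uv}^2)/m$. On $\mathscr B_K(a)$ we also have

$$2\sum_u\sigma_{uu}^2+\sum_{u\ne v}\sigma_{uv}^2\le(K+1)\Lambda^2p. \tag{12}$$

**Part (a).** Use all the observations, so that $m=n$, and let $T=n^{1/16}$. If $t_e\le T$, estimate $\sigma_e$ by $G_{t_e}(Y_e,V_e)/\sqrt n$. Use the sample covariance for all other entries, including the diagonal. By Lemma 1 in the first case and (7) in the second, every pair satisfies

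$$n\,\mathbb E(\hat\sigma_e-\sigma_e)^2\le(1+Cn^{-1/8})\Lambda^2\rho(t_e)+\sigma_e^2.$$

A diagonal entry has risk $2\sigma_{uu}^2/n$. Sum these bounds and apply (12).

**Part (b).** The definitions give

$$m\ge L,\qquad m^{-1/4}\le C/L,\qquad n/m\le1+C/L,\qquad m/n'\le L,\qquad L^{34}\le Cp.$$

*The held-out noise.* Fix a lag $h$ and let $\xi=Y'_h-\theta_h$. This vector is centered and independent of $P_h$. Index the pair $\{u,u+h\}$ by $u$. The covariance matrix of $\xi$ has entries

$$\frac m{n'}\big(\sigma_{uv}\sigma_{u+h,v+h}+\sigma_{u,v+h}\sigma_{u+h,v}\big).$$

By Cauchy–Schwarz, its absolute row sums are at most $2K\Lambda^2L$. The same bound holds for its operator norm. Since $\dim F_h\le2L^6+1$, conditionally on the first sample we have

$$\mathbb E|P_h\xi|^2\le CL^7,\qquad\mathbb E|P_h\xi|^4\le CL^{14}. \tag{13}$$

For the second bound, note that each coordinate of $P_h\xi$ is a polynomial of degree two in Gaussian variables. Its $L^4$ norm is at most three times its $L^2$ norm (Janson, 1997, Theorem 5.10). Minkowski's inequality then gives $(\mathbb E|P_h\xi|^4)^{1/2}\le9\,\mathbb E|P_h\xi|^2$.

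*Two bounds for one lag.* The loss $\ell_h=|\hat\theta_h-\theta_h|^2$ equals $|\theta_h-P_h\theta_h|^2$ plus a second term. That term is $|P_h\xi|^2$ if the threshold in (5) is exceeded, and $|P_h\theta_h|^2$ otherwise. In the latter case, $|P_h\theta_h|\le L^{15/2}+|P_h\xi|$. Thus

$$\mathbb E\ell_h\le\mathbb E\operatorname{dist}(\theta_h,F_h)^2+CL^{15}. \tag{14}$$

The loss exceeds $|\theta_h|^2$ only if the threshold is exceeded and $|P_h\xi|>|P_h\theta_h|$. This forces $|P_h\xi|^2>L^{15}/4$. Hence $\ell_h\le|\theta_h|^2+4L^{-15}|P_h\xi|^4$, and (13) gives

$$\mathbb E\ell_h\le\Lambda^2N_ht_h^2+C/L. \tag{15}$$

*Approximation.* Let $T=L^{1/4}$ and $t=t_h$, so that $|\theta_e|\le\Lambda t$ on $\mathcal E_h$.

Suppose first that $t\le T$. Let $\bar G$ equal, on each square, the value of $G_t$ at its center, and let $\bar G$ vanish outside the squares. The vector $(\bar G(Y_e,V_e))_e$ belongs to $F_h$. The probability that $(Y_e,V_e)$ lies outside the squares is at most $(\mathbb EY_e^2+\mathbb EV_e^2)/L^2\le CT^2/L^2$. By (8) and (7),

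$$\|(\bar G-G_t)(Y_e,V_e)\|_{L^2}\le\frac{2t^2}L+\frac{CtT}L\le CL^{-1/2}\sqrt{\rho(t)}.$$

We combine this with Lemma 1. If $t>T$, we use the vector $Y_h\in F_h$ and (7) instead. In both cases,

$$\mathbb E\operatorname{dist}(\theta_h,F_h)^2\le(1+CL^{-1/2})\Lambda^2N_h\rho(t_h)+\sum_{e\in\mathcal E_h}\sigma_e^2. \tag{16}$$

*Summation.* There are at most $2^dp$ lags. We divide them into three groups.

1. If $t_h^2\le1/(4L)$, then (15) and (6) give $\mathbb E\ell_h\le(1+C/L)\Lambda^2N_h\rho(t_h)+C/L$.
2. If $t_h^2>1/(4L)$ and $N_h\ge L^{17}$, use (14) and (16). Here $\rho(t_h)\ge c/L$, so $L^{15}\le CN_h\rho(t_h)/L$.
3. For the remaining lags, use (14) and (16) again. The number of positive integer $d$-tuples with product at most $N$ is at most $N(1+\log N)^{d-1}$. So at most $CL^{18}$ lags have $N_h<L^{17}$. Their terms $CL^{15}$ sum to at most $CL^{33}\le Cp/L$.

Adding the diagonal and using (12), we obtain

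$$m\,\mathbb E\|\hat\Sigma^{\rm lag}-\Sigma\|_F^2\le(1+CL^{-1/2})\Lambda^2\sum_{u\ne v}\rho(t_{uv})+(K+1)\Lambda^2p+Cp/L.$$

Divide by $mp$, and use $n/m\le1+C/L$ and $L^{-1/2}\le C(n\wedge p)^{-1/68}$. ∎

## Appendix B. Proof of Lemma 3

If $8\nu>\delta^2$, take every $\chi_v=0$. Otherwise put $z=\delta/2$, so that $z+2\nu/z\le\delta$. Define

$$w_v=(W_{uv})_{u<v},\qquad\Delta_v=(2/z)\,\mathbb E\,w_vw_v^\top.$$

The matrix $\Delta_v$ is diagonal.

For each sign we construct positive definite $v\times v$ matrices $A_v^\pm$ that depend only on $w_2,\dots,w_v$. Start with $A_1^\pm=(z)$ and $\chi_1=1$. For $v\ge2$, let

$$H_v^\pm=(A_{v-1}^\pm+\Delta_v)^{-1}.$$

Set $\chi_v=1$ if $w_v^\top H_v^\pm w_v\le z/2$ for both signs, and $\chi_v=0$ otherwise. Then define

$$A_v^\pm=\begin{pmatrix}A_{v-1}^\pm+\Delta_v&\pm\chi_vw_v\\ \pm\chi_vw_v^\top&z\end{pmatrix}.$$

Fix a sign and abbreviate $A=A_{v-1}^\pm$, $H=H_v^\pm$, $\Delta=\Delta_v$ and $w=w_v$. The Schur complement $s=z-\chi_vw^\top Hw$ is at least $z/2$, so $A_v^\pm$ is positive definite. The last diagonal entry of its inverse is $1/s\le2/z$. The upper left block of its inverse is

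$$H+\chi_vs^{-1}Hww^\top H\preceq H+(2/z)Hww^\top H.$$

Since $w$ is independent of the earlier columns, the conditional expectation of this block given those columns is at most $H+H\Delta H$. Applying the resolvent identity twice gives

$$A^{-1}=H+H\Delta H+H\Delta A^{-1}\Delta H\succeq H+H\Delta H.$$

It follows by induction that

$$\mathbb E\big[((A_v^\pm)^{-1})_{uu}\big]\le2/z\qquad\text{for all }u\le v.$$

Since $H\preceq A^{-1}$,

$$\mathbb E\,w^\top Hw=\sum_{u<v}\mathbb EW_{uv}^2\ \mathbb EH_{uu}\le2\nu/z.$$

Markov's inequality, applied to each sign, gives $\mathbb P(\chi_v=0)\le8\nu/z^2=32\nu/\delta^2$.

Finally, $A_p^\pm$ is the sum of $\pm B$ and a diagonal matrix with entries

$$z+\frac2z\sum_{v>u}\mathbb EW_{uv}^2\le\delta.$$

Both $A_p^+$ and $A_p^-$ are positive definite. Hence $\delta I\pm B\succ0$, and $\|B\|\le\delta$. ∎

## Appendix C. Proof of Corollary 8

For $s\ge1$, put $\mathcal N(s)=(p_1\wedge s^{1/\beta})(p_2\wedge s^{1/\alpha})$. The number of $h$ with $0\le h_i<p_i$ and $\psi(h)\le s$ lies between $\mathcal N(s)$ and $4\mathcal N(s)$. Also $\mathcal N(2^js)\le2^{j\gamma}\mathcal N(s)$.

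By (6), $\rho(t_h)\asymp1\wedge n/\psi(h)^2$. Split the sum in (11) into the region $\psi\le\sqrt n$ and the shells $2^{j-1}\sqrt n<\psi\le2^j\sqrt n$ for $j\ge1$. Since $\sum_j2^{j(\gamma-2)}<\infty$, we get

$$nr\asymp\mathcal N(\sqrt n)\le n^{\gamma/2}.$$

The same dyadic count on $\mathbb Z^2$ shows that $K=1+\Lambda^{-2}\sum_{h\ne0}a(h)^2$ is finite. With this $K$,

$$\mathscr B(a)\subset\mathscr B_{\alpha,\beta}\subset\mathscr B_K(a).$$

Since $2/n\le r\le C$, Theorem 2(a) and Corollary 7 prove (a).

If $n,p\to\infty$, then $r\to0$ and $nr\to\infty$. The term $(K-1)/n$ is therefore $o(r)$. Theorem 2(b) and Corollary 7 prove (b).

For (c), let $s_n=M\sqrt n/\Lambda$. Then

$$nr=2+\sum_{h\in\mathbb Z^2\setminus\{0\}}\Big(1-\frac{|h_1|}{p_1}\Big)_+\Big(1-\frac{|h_2|}{p_2}\Big)_+\rho\Big(\frac{s_n}{\psi(h)}\Big).$$

Substitute $x=(h_1s_n^{-1/\beta},h_2s_n^{-1/\alpha})$, so that $\psi(h)=s_n\psi(x)$. The rescaled lattice has cells of area $s_n^{-\gamma}$. On bounded sets of $x$, the two boundary factors tend to one uniformly. By the dyadic count, the region $\psi(x)>T$ contributes $O(T^{\gamma-2})$ to $s_n^{-\gamma}nr$, uniformly in large $n$. The Riemann sums therefore converge:

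$$s_n^{-\gamma}nr\longrightarrow\int_{\mathbb R^2}\rho\big(1/\psi(x)\big)\,dx=4\gamma\int_0^\infty\rho(t)\,t^{-\gamma-1}\,dt. \tag{17}$$

The equality holds because $\{\psi\le s\}$ has area $4s^\gamma$. Multiplying by $\Lambda^2s_n^\gamma/n$ gives (2). ∎

## Appendix D. Proof of Proposition 9

Rescale so that $\Lambda=1$. We show that the best risk of a taper is asymptotic to (2) with $\rho_{\rm lin}$ in place of $\rho$.

*Upper bound.* Take $\omega(0)=1$ and $\omega(h)=t_h^2/(1+t_h^2)$. Each pair then satisfies $n\,\mathbb E(\hat\sigma_e-\sigma_e)^2\le\rho_{\rm lin}(t_e)+\sigma_e^2$. Now use (12) and the argument for (17).

*Lower bound.* Fix $T>1$, and let $\mathcal H$ be the set of lags with $1/T\le t_h\le T$. There are $O(n^{\gamma/2})$ of them, and $N_h/p\to1$ uniformly over $\mathcal H$. On these lags let $W_e=\pm a_e$ with independent fair signs, and let $W_e=0$ elsewhere.

Lemma 3 applies with $\nu=O(n^{\gamma/2-1})$, which tends to zero. Take $\delta=\nu^{1/4}$ and $\Sigma=(1-\delta)I+B$. For large $n$, this matrix always belongs to $\mathscr B(a)$.

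Write $X_i=\Sigma^{1/2}Z_i$, with the $Z_i$ independent of $W$. For $h\in\mathcal H$, consider the vectors indexed by $e=\{u,v\}\in\mathcal E_h$ with entries

$$y_e=\sqrt n\,\tilde\sigma_e,\qquad\vartheta_e=\sqrt n\,B_e,\qquad\vartheta^0_e=\sqrt n\,W_e,\qquad\xi_e=n^{-1/2}\sum_iZ_{iu}Z_{iv}.$$

Given $W$, the variable $y_e-\vartheta_e-\xi_e$ is a normalized sum of independent centered terms. Since $\|\Sigma^{1/2}-I\|\le2\delta$, its variance is at most

$$\mathbb E\big[(X_{1u}X_{1v}-Z_{1u}Z_{1v})^2\mid W\big]\le C\delta^2.$$

Lemma 3 also gives $\mathbb E(\vartheta_e-\vartheta_e^0)^2\le32T^2\sqrt\nu$.

Next, $|\vartheta^0|^2/N_h=t_h^2$. The variable $\langle\vartheta^0,\xi\rangle/N_h$ has mean zero and variance $t_h^2/N_h$. The variable $|\xi|^2/N_h$ has mean one and variance $O(1/N_h)$, because the $\xi_e$ have bounded fourth moments and each pair shares a site with at most two other pairs in $\mathcal E_h$. Consequently, uniformly over $h\in\mathcal H$,

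$$\frac1{N_h}\min_{\omega\in\mathbb R}|\omega y-\vartheta|^2=\frac1{N_h}\Big(|\vartheta|^2-\frac{\langle y,\vartheta\rangle^2}{|y|^2}\Big)=t_h^2-\frac{t_h^4}{1+t_h^2}+o_{\mathbb P}(1).$$

The left side is nonnegative, so its expectation is at least $\rho_{\rm lin}(t_h)-o(1)$. The minimum is taken for each realization, so this bound applies to weights that depend on the data. Summing over $\mathcal H$ as in (17) gives the constant $4\gamma\int_{1/T}^T\rho_{\rm lin}(t)t^{-\gamma-1}dt$. Now let $T\to\infty$.

*The constant.* We have

$$\int_0^\infty\rho_{\rm lin}(t)\,t^{-\gamma-1}\,dt=\int_0^\infty\frac{t^{1-\gamma}}{1+t^2}\,dt=\frac\pi{2\sin(\pi\gamma/2)}.$$

For $0<t<\infty$, clipping the best linear rule to $[-t,t]$ strictly reduces its risk at every point of $[-t,t]$. The risk is continuous on this compact interval, so $\rho(t)<\rho_{\rm lin}(t)$. The ratio of the two constants is therefore strictly greater than one. ∎
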